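\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Scale Invariant Monte Carlo with Curvature Step and Momentum:\\
A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madhavan and Makwana state that feature-scaled Monte Carlo, with a curvature
based step size and heavy-ball momentum, converges almost surely to the
scale-invariant solution $w^*$. We show that this statement is false as
printed: on a three-state Markov chain satisfying their assumptions,
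convergence to $w^*$ has probability zero. The cause is that one batch of
samples determines both the step size and the direction. If the curvature is
taken from the previous batch, the conclusion holds under the original
assumptions and for the whole original range of parameters. Our proof consists
of one deterministic inequality and one supermartingale. For the unmodified
algorithm, the same proof gives convergence to $w^*$ whenever the step size
does not bias the noise at $w^*$, and convergence to an explicit ball around
$w^*$ in all cases.
\end{abstract}

\section{INTRODUCTION}

Monte Carlo policy evaluation with linear features looks for a weight vector
$w$ such that $\phi_i^\top w$ is close to the value $V_i$ of each state $i$.
A least-squares fit favours the states whose feature vectors are long.
\citet{MM} remove this preference by minimizing the mean squared distance
from $w$ to the hyperplanes $\phi_i^\top w=V_i$. Their algorithm averages the
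projections onto a sampled batch of hyperplanes, lengthens the resulting step
by a curvature ratio, and adds heavy-ball momentum \citep{Polyak}.

Their main result, Theorem~1 of that paper, asserts that the iterates converge
almost surely (a.s.) to the minimizer $w^*$. The argument first applies the
ODE method \citep{Borkar} without momentum. It then expands the momentum over
the entire past, separates drift, noise and perturbation terms, and checks a
stability criterion. We give a direct argument in place of these steps. The
statement itself, however, needs a correction.

\textbf{Illustrative example for the bias of the curvature step:} Take three
equally likely states with features $(1,0)$, $(0,1)$, $(1,1)$ and values
$1,1,-2$, and sample two distinct states at a time. At $w^*=0$ the three
possible batch gradients are $(-\frac12,-\frac12)$, $(0,\frac12)$ and
$(\frac12,0)$, which sum to zero. Their curvature ratios are $2$, $2\sqrt2$
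and $2\sqrt2$. The lengthened steps therefore do not sum to zero, and the
iterates cannot settle at $w^*$. Section~\ref{sec:counter} gives the full
proof.

\subsection{Additional Related Work}

Almost sure convergence under heavy-ball momentum has been studied by
\citet{Sebbouh}, \citet{LiuYuan} and \citet{Redder}, among others. The closest
proof to ours, and the simplest we know for constant momentum, is that of
\citet{LiuYuan}, who treat unbiased gradients with deterministic steps. Their
energy is the objective at an extrapolated point plus the squared velocity.
The extrapolated point is already used by \citet{Ghadimi}. Our energy is a
quadratic analogue of theirs. \citet{Zhang} analyse sample-dependent steps
through pathwise sums over the past. Outside the interpolation and strong
growth regimes, their exact convergence results need summable momentum
coefficients. Our final supermartingale step is the classical one of
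\citet{Gladyshev} and \citet{RS}.

On a quadratic, the curvature ratio is the step size of \citet{DaiYang}. It is
known for other rules that a step size computed from the current sample
creates a bias. \citet{Orvieto} show that this makes decreasing stochastic
Polyak steps miss the minimizer. The remedy of delaying the step size is used
by \citet{LiOrabona} for AdaGrad. For a related curvature estimate,
\citet{Malitsky} use either an extra sample or an interpolation assumption.
We borrow these remedies.

\subsection{Our Contributions}

We prove the corrected convergence theorem (Theorem~\ref{thm:main}), disprove
the printed one (Theorem~\ref{thm:counter}), and bound the limiting error of
the unmodified algorithm (Theorem~\ref{thm:ball}).

The simplification comes from Proposition~\ref{prop:energy}, which disposes of
momentum before any expectation is taken. It holds for arbitrary update
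vectors and pairs each update with the error at the current iterate.
\citet{LiuYuan} instead use smoothness to pass between the iterate and the
extrapolated point, and absorb the resulting errors by tuning auxiliary
parameters and taking the steps small. None of this is needed here, although
their method also covers non-convex objectives and gives rates. Nor do we
need a limiting ODE, a separate proof of boundedness, or a preliminary theorem
without momentum.

\section{NOTATION AND PRELIMINARIES}
\label{sec:notation}

A fixed policy induces an ergodic Markov chain on $\{1,\dots,m\}$, with
stationary distribution $\pi>0$ and value vector $V$. The features
$\phi_i\in\R^n$ are nonzero and form the rows of a matrix $\Phi$ of rank $n$.
Put $D=\operatorname{diag}(\pi_i)$, $N=\operatorname{diag}(1/\|\phi_i\|)$ and
\[
H=\Phi^\top NDN\Phi,\qquad w^*=H^{-1}\Phi^\top NDN\,V .
\]
Let $\lambda>0$ be the least eigenvalue of $H$.

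Batch $k$ consists of states $i_1,\dots,i_{\tau_k}$, with $\tau_k\ge1$, and
value estimates $\widetilde V_1,\dots,\widetilde V_{\tau_k}$. Its total
projection map is
\begin{equation}\label{eq:TP}
TP_k(w)=\frac1{\tau_k}\sum_{j=1}^{\tau_k}
\frac{\phi_{i_j}^\top w-\widetilde V_j}{\|\phi_{i_j}\|^2}\,\phi_{i_j}
=A_k(w-w^*)+\xi_k,
\end{equation}
where
\[
A_k=\frac1{\tau_k}\sum_{j=1}^{\tau_k}
\frac{\phi_{i_j}\phi_{i_j}^\top}{\|\phi_{i_j}\|^2}\succeq0,
\qquad \xi_k=TP_k(w^*).
\]
Let $\F_k$ be the history before batch $k$ is drawn, and write
$\E_k=\E[\,\cdot\mid\F_k]$.

We use the sampling model of \citet[Section~3.1 and Appendices~D.1--D.2]{MM}.
Batch sizes and value estimates are uniformly bounded, and for every $w$,
\[
\E_k[TP_k(w)]=\sum_{i=1}^m\pi_i\frac{\phi_i^\top w-V_i}{\|\phi_i\|^2}\,\phi_i
=H(w-w^*).
\]
Consequently, for some constant $\sigma$,
\begin{equation}\label{eq:model}
\E_k[A_k]=H,\qquad \E_k[\xi_k]=0,\qquad \|\xi_k\|\le\sigma .
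\end{equation}

Theorems~\ref{thm:main} and~\ref{thm:ball} use one result from probability
theory: a nonnegative supermartingale converges a.s.\ to a finite limit.
Theorem~\ref{thm:counter} uses the strong law of large numbers for bounded
i.i.d.\ vectors, and Kronecker's lemma: if $0<b_k\uparrow\infty$ and
$\sum_k x_k/b_k$ converges, then $b_k^{-1}\sum_{j\le k}x_j\to0$. All three
can be found in \citet{Williams}.

\section{MAIN ALGORITHM AND ITS ANALYSIS}

The curvature ratio of batch $k$ is
\[
\rho_k=\frac{\|TP_k(w_k)\|}{\|\Delta TP_k(w_k)\|},\qquad
\Delta TP_k(w)=TP_k\bigl(w-TP_k(w)\bigr)-TP_k(w).
\]
We set $\rho_k=1$ if $TP_k(w_k)=0$, and $\rho_0=1$. From arbitrary fixed
$w_0,w_1\in\R^n$, consider
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\eta_k\vartheta_k\,TP_k(w_k)+\beta(w_k-w_{k-1}),\qquad k\ge1,
\end{equation}
where the multiplier $\vartheta_k$ is $\F_{k+1}$-measurable. The
\emph{original rule} of \citet{MM} is $\vartheta_k=\rho_k$. The
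\emph{delayed rule} is $\vartheta_k=\rho_{k-1}$, which needs no extra samples
or evaluations.

Throughout, $\beta\in[0,1)$, and the numbers $\eta_k>0$ are deterministic with
$\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. This includes the original
choice $\eta_k=k^{-p}$ for every $p\in(\frac12,1]$.

\subsection{Analysis of Convergence}

\begin{thm}\label{thm:main}
Under the delayed rule, $w_k\to w^*$ a.s. More generally, this holds whenever
there is a constant $K$ such that, for all $k$, $1\le\vartheta_k\le K$ and
\begin{equation}\label{eq:U}
\E_k[\vartheta_k\xi_k]=0 .
\end{equation}
In particular, it holds under the original rule whenever \eqref{eq:U} does.
\end{thm}

We first bound the curvature ratio and the expected step, and then treat the
momentum. Write
\[
e_k=w_k-w^*,\qquad v_k=w_k-w_{k-1},\qquad u_k=\eta_k\vartheta_kTP_k(w_k),
\]
so that \eqref{eq:update} reads $v_{k+1}=\beta v_k-u_k$.

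\begin{propn}\label{prop:ratio}
There is a constant $K$ such that $1\le\rho_k\le K$ for all $k$.
\end{propn}

\begin{proof}
Since batch sizes are bounded, only finitely many matrices can occur as $A_k$.
Let $1/K$ be the least positive eigenvalue among them. Each has trace $1$, so
its positive eigenvalues lie in $[1/K,1]$. The vector $g=TP_k(w_k)$ lies in
the span of the sampled features, which is the range of $A_k$. Hence
$\|g\|/K\le\|A_kg\|\le\|g\|$. Finally, $\Delta TP_k(w_k)=-A_kg$ by
\eqref{eq:TP}.
\end{proof}

\begin{propn}\label{prop:drift}
If $1\le\vartheta_k\le K$ and \eqref{eq:U} holds, then
\begin{equation}\label{eq:drift}
\E_k\ip{e_k}{u_k}\ge\lambda\eta_k\|e_k\|^2,\qquad
\|u_k\|\le K\eta_k(\|e_k\|+\sigma).
\end{equation}
\end{propn}

\begin{proof}
We have $u_k=\eta_k(\vartheta_kA_ke_k+\vartheta_k\xi_k)$. The first bound
follows from \eqref{eq:U} and
$\E_k[\vartheta_kA_k]\succeq\E_k[A_k]\succeq\lambda I$. The second follows
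from $\|A_k\|\le1$ and $\|\xi_k\|\le\sigma$.
\end{proof}

\subsection{Convergence using Momentum}

Without momentum one would use the expansion
$\|e_{k+1}\|^2=\|e_k\|^2-2\ip{e_k}{u_k}+\|u_k\|^2$. Momentum changes only its
coefficients, provided that $\|e_k\|^2$ is replaced by
\[
L_k=\|y_k\|^2+\beta\|v_k\|^2,\qquad y_k=(1-\beta)e_k+\beta v_k .
\]

\begin{propn}\label{prop:energy}
For arbitrary vectors $u_k$, the recursion $v_{k+1}=\beta v_k-u_k$ implies
\begin{equation}\label{eq:energy}
L_{k+1}\le L_k-2(1-\beta)\ip{e_k}{u_k}+\frac{1+\beta}{1-\beta}\,\|u_k\|^2 .
\end{equation}
\end{propn}

\begin{proof}
Since $y_{k+1}=(1-\beta)e_k+v_{k+1}$, expanding the squares gives
\[
L_{k+1}-L_k=-2(1-\beta)\ip{e_k}{u_k}
+(1+\beta)\bigl(\|v_{k+1}\|^2-\beta\|v_k\|^2\bigr).
\]
Now $v_{k+1}=\beta v_k+(1-\beta)\frac{-u_k}{1-\beta}$, so convexity gives
$\|v_{k+1}\|^2\le\beta\|v_k\|^2+\|u_k\|^2/(1-\beta)$.
\end{proof}

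\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both rules have $1\le\vartheta_k\le K$ by Proposition~\ref{prop:ratio}. The
delayed rule satisfies \eqref{eq:U}, because $\rho_{k-1}$ is
$\F_k$-measurable and $\E_k[\xi_k]=0$. It remains to prove the general
statement.

By the definition of $y_k$,
\begin{equation}\label{eq:compare}
\|y_k-(1-\beta)e_k\|\le\beta\|v_k\|,
\qquad\text{and hence}\qquad (1-\beta)^2\|e_k\|^2\le2L_k .
\end{equation}
By this and \eqref{eq:drift}, the last term of \eqref{eq:energy} is at most
$C\eta_k^2(1+L_k)$ for a constant $C$. Taking $\E_k$ in \eqref{eq:energy} then
shows that
\[
Z_k=1+L_k+2(1-\beta)\lambda\sum_{j<k}\eta_j\|e_j\|^2
\qquad\text{satisfies}\qquad \E_k[Z_{k+1}]\le(1+C\eta_k^2)Z_k .
\]
Thus $Z_k/\prod_{j<k}(1+C\eta_j^2)$ is a nonnegative supermartingale. The
product converges, so $Z_k$ has a finite limit a.s. Fix a sample path on which
it does. Then $\sum\eta_k\|e_k\|^2<\infty$, and $L_k$ has a finite limit.

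By \eqref{eq:compare}, $e_k$ is bounded, so $u_k\to0$ by \eqref{eq:drift}.
Since $v_{k+1}=\beta v_k-u_k$ and $\beta<1$, also $v_k\to0$. Since
$\sum\eta_k=\infty$, we have $e_k\to0$ along a subsequence. Along it,
$y_k\to0$ by \eqref{eq:compare}, and so $L_k\to0$. The limit of $L_k$ is
therefore $0$, and \eqref{eq:compare} gives $e_k\to0$.
\end{proof}

\begin{rem}
The original rule satisfies \eqref{eq:U} if every batch has one state, or if
$n=1$. In these cases $A_k$ is a projection and $\rho_k=1$. It also satisfies
\eqref{eq:U} if $\xi_k=0$, as happens for a consistent system with exact
values. Condition \eqref{eq:U} likewise holds if the ratio is computed at
$w_k$ from an independent second batch, since that batch can be included in
$\F_k$.
\end{rem}

\section{DISCUSSION ON STEP SIZE}

We now turn to the original rule when \eqref{eq:U} is not assumed.

\subsection{A Counterexample for the Original Rule}
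\label{sec:counter}

\citet[Appendices~D.2--D.3]{MM} write the step as $\alpha_k(h(w_k)+M_{k+1})$,
with $\alpha_k=\eta_k\rho_k$, and check that $\E_k[M_{k+1}]=0$. The ODE method
needs control of the sums of $\alpha_kM_{k+1}$. Since $\alpha_k$ depends on
the same batch as $M_{k+1}$, these products need not have conditional mean
zero. The next theorem shows that this gap cannot be filled.

\begin{thm}\label{thm:counter}
There is an instance of the model of Section~\ref{sec:notation}, with $m=3$,
$n=2$, $\tau_k=2$ and exact value estimates, on which the original rule has
$\mathbb P(w_k\to w^*)=0$. This holds for all $w_0,w_1$, all $\beta\in[0,1)$,
and $\eta_k=k^{-p}$ with any $p\in(\frac12,1]$.
\end{thm}

\begin{proof}
Let the chain move to each of the other two states with probability $\frac12$.
It is irreducible and aperiodic, and $\pi$ is uniform. Take
\[
\phi_1=(1,0),\qquad\phi_2=(0,1),\qquad\phi_3=(1,1),\qquad V=(1,1,-2).
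\]
For any discount factor $\gamma\in[0,1)$, give the transition $i\to j$ the
reward $V_i-\gamma V_j$. Every discounted return from $i$ then telescopes to
$V_i$. Each batch consists of the first two states of a fresh stationary
trajectory, together with their returns. These states are distinct and each
has law $\pi$, so the sampling model holds exactly. Since
$\sum_iV_i\phi_i/\|\phi_i\|^2=0$, we have $w^*=0$.

The batches $B_k$ are i.i.d.\ and uniform over the three pairs of states. For
a pair $B$ with total projection map $Aw+\xi$, let
\[
F_B(w)=\frac{\|Aw+\xi\|}{\|A(Aw+\xi)\|}\,(Aw+\xi),
\]
read as $0$ when $Aw+\xi=0$. Then $u_k=\eta_kF_{B_k}(w_k)$. Direct computation
gives
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{ccccc}
\toprule
B & A & \xi & A\xi & F_B(0)\\
\midrule
\{1,2\} & \frac12 I & (-\frac12,-\frac12) & (-\frac14,-\frac14) & (-1,-1)\\
\{1,3\} & \frac14\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)
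 & (0,\frac12) & (\frac18,\frac18) & (0,\sqrt2)\\
\{2,3\} & \frac14\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)
 & (\frac12,0) & (\frac18,\frac18) & (\sqrt2,0)\\
\bottomrule
\end{array}
\]
By the strong law, almost surely
\begin{equation}\label{eq:slln}
\frac1k\sum_{j\le k}F_{B_j}(0)\longrightarrow\frac{\sqrt2-1}{3}\,(1,1)\ne0 .
\end{equation}

Now consider a path on which $w_k\to0$. Then $y_k\to0$, and since
$u_k=y_k-y_{k+1}$, the series $\sum_k k^{-p}F_{B_k}(w_k)$ converges.
Kronecker's lemma and $p\le1$ give $\frac1k\sum_{j\le k}F_{B_j}(w_j)\to0$.
Each of the three maps $F_B$ is continuous at $0$, because $A\xi\ne0$. Hence
$\frac1k\sum_{j\le k}F_{B_j}(0)\to0$ as well, and the path belongs to the null
set on which \eqref{eq:slln} fails.
\end{proof}

\begin{rem}
Drawing the two states independently from $\pi$ does not help. The additional
batches $(i,i)$ have $F_B(w)=Aw+\xi$, and their three values at $0$ sum to
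zero. The limit in \eqref{eq:slln} becomes $\frac29(\sqrt2-1)(1,1)$, and the
rest of the proof is unchanged.
\end{rem}

\subsection{Limiting Error of the Original Rule}

When \eqref{eq:U} fails, the proof of Theorem~\ref{thm:main} still applies
with the point $w^*$ replaced by a ball.

\begin{thm}\label{thm:ball}
Suppose that $1\le\vartheta_k\le K$ and $\|\E_k[\vartheta_k\xi_k]\|\le\delta$
for all $k$, where $K$ and $\delta$ are constants. Then
\[
\limsup_{k\to\infty}\|w_k-w^*\|\le\delta/\lambda\qquad\text{a.s.}
\]
For the original rule one may always take $\delta=(K-1)\sigma/2$, with $K$ as
in Proposition~\ref{prop:ratio}.
\end{thm}

\begin{proof}
The last claim follows from \eqref{eq:model}, since
$\E_k[\vartheta_k\xi_k]=\E_k[(\vartheta_k-\frac{K+1}2)\xi_k]$.

Let $P$ be the projection onto the closed ball of radius $r=\delta/\lambda$
around $w^*$, and let $Q(w)=w-P(w)$. Projection onto a closed convex set
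satisfies $\ip{Q(w)-Q(w')}{P(w)-P(w')}\ge0$, so $Q$ is $1$-Lipschitz. Keep
$u_k$ and $v_k$, put $z_k=w_k+\frac{\beta}{1-\beta}v_k$, and redefine
\[
e_k=Q(w_k),\qquad y_k=(1-\beta)Q(z_k),\qquad L_k=\|y_k\|^2+\beta\|v_k\|^2 .
\]
We must show that $e_k\to0$ a.s. The proof of Theorem~\ref{thm:main} derives
this from $v_{k+1}=\beta v_k-u_k$ together with \eqref{eq:drift},
\eqref{eq:energy} and \eqref{eq:compare}, so it suffices to check these three
displays. The Lipschitz property of $Q$ gives \eqref{eq:compare}.

The second bound in \eqref{eq:drift} holds with $\sigma+r$ in place of
$\sigma$. The first is trivial if $e_k=0$. Otherwise $e_k$ is a positive
multiple of $w_k-w^*$, of length $\|w_k-w^*\|-r$, and
$\E_k[\vartheta_kA_k]\succeq\lambda I$ gives
\[
\E_k\ip{e_k}{u_k}\ge\eta_k\|e_k\|\bigl(\lambda\|w_k-w^*\|-\delta\bigr)
=\lambda\eta_k\|e_k\|^2 .
\]

For \eqref{eq:energy}, put $a=\beta\|v_k\|+\|u_k\|$, so that
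$\|v_{k+1}\|\le a$. Since $z_{k+1}=z_k-u_k/(1-\beta)$, we have
$\|y_{k+1}\|\le(1-\beta)\|z_{k+1}-P(z_k)\|=\|y_k-u_k\|$. By
\eqref{eq:compare}, it follows that
\[
\|y_{k+1}\|^2-\|y_k\|^2\le-2(1-\beta)\ip{e_k}{u_k}+a^2-\beta^2\|v_k\|^2 .
\]
Therefore
$L_{k+1}-L_k\le-2(1-\beta)\ip{e_k}{u_k}+(1+\beta)(a^2-\beta\|v_k\|^2)$.
Convexity gives $a^2\le\beta\|v_k\|^2+\|u_k\|^2/(1-\beta)$, which proves
\eqref{eq:energy}.
\end{proof}

\section{CONCLUSIONS AND DISCUSSION}

The convergence theorem of \citet{MM} cannot be proved in its printed form,
with or without momentum. Delaying the curvature ratio by one iteration
restores it for every $\beta\in[0,1)$ and every $p\in(\frac12,1]$, with no
added assumption on the problem. The proof is the classical squared-distance
argument, with inequality \eqref{eq:energy} in place of the expansion of a
square. The unmodified algorithm always approaches the ball of
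Theorem~\ref{thm:ball}, and it converges to $w^*$ under \eqref{eq:U}. We have
not determined whether it always converges to some point of that ball.

\renewcommand\refname{REFERENCES}
\end{document}
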